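# Robust Optimal Steady-State Regulation of Stable Single-Input Linear Systems: An Aperiodic Saturation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when feedback can steer an uncertain plant exactly to its optimal steady state if the cost involves the input, so that the optimality condition depends on the unknown plant. Convergence must be uniform and must tolerate small measurement errors. For compact families of nonlinear fading-memory plants with an isometric exosystem and a continuous optimum, we give a necessary and sufficient condition. We then apply it to exponentially stable single-input linear plants with unstructured uncertainty, driven by finitely many sinusoids of known frequencies. With a quadratic cost and actuator limits, the problem is never robustly solvable if the limits are inactive at the optimum. If both limits are active, it is robustly solvable if and only if the saturation pattern is not periodic. Among plants and disturbances with both limits active, this holds on an open dense set once the exosystem has two incommensurate frequencies. For a Baire-generic strongly convex input cost, the criterion is that the disturbance, filtered by the adjoint plant, is not periodic. No convergence rate is claimed.

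## I. Introduction

Output regulation is valued because it is exact in spite of uncertainty. A linear regulator with an internal model keeps the steady-state error at zero under every plant perturbation that preserves stability [1]. The nonlinear theory starts from the regulator equations [2], and the limits of its robustness are examined in [3].

Optimal steady-state regulation (OSSR) replaces the prescribed reference by the solution of an optimization problem. Constant disturbances are treated in [4], [5], and [5] lists time-varying ones among the open directions. Exosystems are considered in [6]–[8]. In particular, He et al. [8] combine a generalized regulator equation with gradient feedback for lower-triangular nonlinear plants. Their cost depends only on the output and the exogenous signal, and its measured gradient serves as the regulation error. They leave constraints to future work.

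Once the input is penalized or constrained, that error signal is lost, because the optimality condition contains the adjoint of the plant. The optimality models of [5] therefore use the plant's steady-state gain, and [9] identifies uncertainty in this sensitivity as a research problem. An inexact sensitivity generally gives an inexact optimum [10], while model-free schemes add exploratory perturbations [11]. The underlying difficulty is familiar in adaptive control: a wrong model may be confirmed by the data that its own optimal controller produces [12], [13]. It is also classical that nonlinear feedback can restore closed-loop identifiability [14]. In OSSR, however, the limiting input is dictated by the cost and cannot be chosen for its information content.

We study when exact optimality survives all small perturbations of the plant. There are three results.

1. For the nonlinear fading-memory families of Section II, uniform OSSR is solvable exactly when every optimal trajectory certifies its own optimality (Theorem 1).
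2. Consider stable single-input linear plants with known disturbance frequencies, a quadratic cost and actuator limits. Robust solvability fails without saturation. When both limits are active, it is equivalent to aperiodic saturation (Theorem 2, the main result).
3. For the same plants, a quadratic output cost and a generic input cost, it is equivalent to aperiodicity of the adjoint-filtered disturbance (Theorem 3).

Saturation is usually kept out of the steady state in regulation theory, as in [15]. Here it is the source of robustness. The proof rests on a gap theorem showing that an aperiodically clipped optimum has too many intermodulation frequencies for a nonzero stable transfer function to vanish at all of them. Theorems 2 and 3 concern a different plant class from [8] and do not contain its result.

Section II sets up the problem and Section III proves the theorems. Section IV gives an example and Section V concludes. The analytic lemmas are proved in the Appendix.

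## II. Problem Formulation

A *model* $\theta\in\Theta$ specifies a plant and the initial state of its exosystem. Inputs are measurable functions from $\mathbb R$ to a fixed compact subset of $\mathbb R^m$, with the $L^1_{\rm loc}$ topology. The values of $u$ at negative times represent the initial condition. The output is $\mathcal Y_\theta[u](t)\in\mathbb R^p$. Each model has an optimal steady-state input $u_\theta$, and we put $y_\theta=\mathcal Y_\theta[u_\theta]$.

**Assumption 1.** The set $\Theta$ is a compact metric space on which the exosystem acts by a continuous flow of isometries $S_t$. Moreover,
$$\mathcal Y_\theta[u](t+s)=\mathcal Y_{S_s\theta}[u(\cdot+s)](t),\qquad u_\theta(t+s)=u_{S_s\theta}(t).$$

**Assumption 2.** The maps $(\theta,u)\mapsto\mathcal Y_\theta[u](0)$ and $\theta\mapsto u_\theta(0)$ are continuous. There is a nonincreasing function $\beta$ tending to zero such that, for all $\theta$, $|\mathcal Y_\theta[u](0)-\mathcal Y_\theta[u'](0)|\le\beta(a)$ whenever $u=u'$ on $[-a,0]$.

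A *regulator* is a causal map from a measured signal $y_m$ on $[0,\infty)$ to an input on $[0,\infty)$, whose closed loop with every model has a solution. We say that $\theta$ *explains the data within $\delta$* on an interval if $|y_m-\mathcal Y_\theta[u]|\le\delta$ there.

**Problem 1.** Find a regulator such that, for each $\varepsilon>0$, there are $T,\delta>0$ with the following property. For every measured signal, initial condition, $\theta\in\Theta$ and $t\ge T$, if $\theta$ explains the data within $\delta$ on $[t-T,t]$, then $|u(t)-u_\theta(t)|\le\varepsilon$.

**Remark 1.** This is an input-output form of uniform asymptotic stability. It gives $u-u_\theta\to0$ under vanishing measurement errors, and recovery in uniform time after a change of plant. We do not rule out weaker, nonuniform convergence, such as that sought with a probing signal that decays on a schedule.

Our main class of models is
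$$y(t)=\int_0^\infty h(s)u(t-s)\,ds+D(\omega t),\qquad u(t)\in[-1,1].\tag{1}$$
The exosystem is $\dot w=\omega$ on $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$, where $\omega$ is known and has rationally independent entries. The *spectrum* of a function $a$ on $\mathbb T^r$ is $\operatorname{spec}a=\{k\in\mathbb Z^r:\hat a(k)\ne0\}$.

Fix $\sigma>0$ and a finite symmetric set $\Gamma\subset\mathbb Z^r$ containing $0$. Let $\mathcal M$ be the space of real $\mathbb R^p$-valued pairs $\theta=(h,D)$ with $\operatorname{spec}D\subset\Gamma$ and finite norm
$$\|\theta\|=\|e^{\sigma t}h\|_{L^2(0,\infty)}+\|D\|_\infty .$$
The order, delay, zeros and sign of the plant are unrestricted. We write $P(s)$ for the Laplace transform of $h$, and
$$PU(w)=\int_0^\infty h(s)U(w-\omega s)\,ds,\qquad P^*Y(w)=\int_0^\infty h(s)^\top Y(w+\omega s)\,ds .$$

The cost is $F(y,u)=\frac12|y|^2+f(u)$. Here $f:[-1,1]\to[0,\infty]$ is known and lower semicontinuous, $f(0)=0$, and $f-u^2/2$ is convex. Put $\varphi(v)=\arg\min_u(f(u)-uv)$. By convex conjugacy, these costs correspond bijectively to the set $\Phi$ of nondecreasing $1$-Lipschitz maps $\varphi:\mathbb R\to[-1,1]$ with $\varphi(0)=0$. Under locally uniform convergence, $\Phi$ is compact and metrizable. The cost $f=u^2/2$ gives the saturation function $\varphi=\operatorname{sat}$.

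The counterpart of the generalized regulator equation of [8] is
$$Y=PU+D,\qquad V=-P^*Y,\qquad U=\varphi(V).\tag{2}$$
The next lemma is proved in Appendix A.

**Lemma 1.** *Equation (2) has a unique continuous solution. In the supremum norm, it depends continuously on $(\varphi,\theta)$ when $\theta$ ranges over a bounded set with the weak topology. With $u_\theta(t)=U(\omega t)$, there is $C$ such that every input and every $T>0$ satisfy*
$$\int_0^T\big(F(y,u)-F(y_\theta,u_\theta)\big)dt\ge\frac12\int_0^T|u-u_\theta|^2dt-C.\tag{3}$$

Thus $u_\theta$ minimizes the long-run average cost, even among inputs that know the future.

Call $\Theta\subset\mathcal M$ *admissible* if it is bounded, weakly closed and invariant under translations of $D$. Give it the sum of a metric for the weak topology in $h$ and the supremum metric in $D$. By Lemma 1, Assumptions 1 and 2 hold with $S_t\theta=(h,D(\cdot+\omega t))$.

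The OSSR problem is *robustly solvable at $\theta$* if Problem 1 is solvable on the admissible set formed by all translates of some closed norm ball around $\theta$. Such $\theta$ form an open set. Constant signals count as periodic throughout.

## III. Main Results

### A. Design of the regulator

We say that $\theta'$ *mimics* $\theta$ if $\mathcal Y_{\theta'}[u_\theta]=y_\theta$ on $\mathbb R$. The family $\Theta$ is *certifiable* if, for $\theta,\theta'\in\Theta$, this implies $u_{\theta'}=u_\theta$.

**Theorem 1.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if $\Theta$ is certifiable.*

*Proof. Necessity.* Let $\theta'$ mimic $\theta$. Run the regulator without noise on $S_{-L}\theta$, and shift time so that it starts at $-L$. The resulting inputs $u^L$ converge locally uniformly to $u_\theta$ as $L\to\infty$. Hence $\mathcal Y_\theta[u^L]-\mathcal Y_{\theta'}[u^L]\to0$ locally uniformly. For large $L$, the model $\theta'$ therefore explains the data on any given bounded interval, within any given tolerance. Problem 1 gives $u^L(t)\to u_{\theta'}(t)$, so $u_{\theta'}=u_\theta$.

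*Sufficiency.* We use a supervisor that discards falsified models, in the spirit of [16], [17]. Define
$$\operatorname{dist}(c,\theta)=\|u_c-u_\theta\|_\infty+\|y_c-y_\theta\|_\infty,\qquad \operatorname{gap}(c,\theta)=\|\mathcal Y_\theta[u_c]-y_c\|_\infty .$$
Both functions are flow invariant, and they are continuous because the flow is isometric. By certifiability they have the same zero set.

A *trial* of $c\in\Theta$ starts at an integer time and applies $u_c$. Its $j$th *check* asks whether $|y_m-y_c|\le\beta(j-1)+1/j$ throughout its $j$th unit of time. The trial ends at the first failed check. Trials have two properties.

- **(T1)** Given $\varepsilon>0$, the following holds for all large $A$. If a trial of $c$ passes $A$ consecutive checks while $\theta$ explains the data within $1/A$, then $\operatorname{dist}(c,\theta)\le\varepsilon$.
- **(T2)** Given $A\ge1$, there is $\varepsilon'>0$ such that, if $\operatorname{dist}(c,\theta)\le\varepsilon'$, a trial of $c$ fails none of its first $A$ checks while $\theta$ explains the data within $1/(2A)$.

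In (T1), we have $|\mathcal Y_\theta[u_c]-y_c|\le2\beta(A/2)+3/A$ during the last $\lfloor A/2\rfloor$ checks. If (T1) were false, shifting these intervals to be centered at zero and taking a limit would give a pair with $\operatorname{gap}=0$ and $\operatorname{dist}\ge\varepsilon$. For (T2), compactness provides $\varepsilon'$ such that $\operatorname{dist}\le\varepsilon'$ implies $\operatorname{gap}\le1/(2A)$.

Take $A_0=0$, $\varepsilon_0>\max\operatorname{dist}$ and $\varepsilon_1=\varepsilon_0/3$. For $n\ge1$, choose $A_n>A_{n-1}$ by (T1) for $\varepsilon_n$, and then $\varepsilon_{n+1}\le\varepsilon_n/3$ by (T2) for $A_n$. The *score* of a finished trial is the largest $n$ for which it passed $A_n$ checks. Let $\mathcal N_n$ be a finite $\varepsilon_{n+2}$-net for $\operatorname{dist}$, with its own cyclic pointer.

The regulator keeps an *incumbent* $c$, initially arbitrary, and repeats the following round.

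1. Run a trial of $c$, and let $n$ be its score.
2. Advance the pointer of $\mathcal N_n$ to obtain a challenger $c'$.
3. If $\operatorname{dist}(c,c')\le2\varepsilon_n$, run a trial of $c'$, and make $c'$ the incumbent if its score exceeds $n$.

Fix $q\ge2$, and let $\theta$ explain the data within $1/(2A_q)$ on an interval $J$. Define the *rank* $\lambda(c)$ as the largest $n\le q$ with $\operatorname{dist}(c,\theta)\le\varepsilon_n$. By (T1) and (T2), a trial contained in $J$ with score $n$ satisfies
$$\lambda(c)\ge\min(n,q),\qquad n\ge\lambda(c)-1.\tag{4}$$
Hence no round contained in $J$ lowers the incumbent's rank.

If that rank is $\lambda<q$, the incumbent's score $n$ is $\lambda-1$ or $\lambda$. Some point of $\mathcal N_n$ lies within $\varepsilon_{n+2}$ of $\theta$. When its turn comes, it is tried, scores at least $n+1$, and raises the rank. Thus rank $q$ is reached within a number of rounds depending only on $q$.

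Call a trial *long* once it has passed $A_q$ checks inside $J$. Other trials spend at most $A_q+1$ time units in $J$. So within a time $T_q$ of the start of $J$, depending only on $q$, either a round starts with rank $q$ or a trial becomes long.

The model of a long trial has rank $q$, and scores at least $q$ if the trial ends. If it is the incumbent, its challenger lies within $3\varepsilon_q$ of $\theta$ whenever it is tried. If it is a rejected challenger, then the incumbent scored at least $q$, and so lies within $3\varepsilon_q$ of $\theta$. In every case the next round starts with rank at least $q-1$.

By (4), all models used after that time in $J$ lie within $3\varepsilon_{q-2}$ of $\theta$. Choosing $q$ with $3\varepsilon_{q-2}\le\varepsilon$ solves Problem 1. ∎

**Remark 2.** Certifiability is also necessary for a conventional regulator $\dot\eta=g(\eta,y)$, $u=k(\eta)$, finite dimensional and continuous, under which all closed-loop solutions are bounded and satisfy $u-u_\theta\to0$. Indeed, an isometric flow on a compact space is recurrent, so some limit solution has $(u,y)=(u_\theta,y_\theta)$. It is also a solution for any $\theta'$ that mimics $\theta$. Thus $u_\theta-u_{\theta'}\to0$, and recurrence gives equality.

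### B. Spectrum of the optimal input

From now on the plant is (1). Call a function $a$ on $\mathbb T^r$ *thin* if
$$\sum_{k\in\operatorname{spec}a}\frac1{1+|k|^2}<\infty.\tag{5}$$
A thin function has $o(N^2)$ frequencies with $|k|\le N$. For a primitive $k_0\in\mathbb Z^r$, let $H_{k_0}$ be the connected subgroup $\{w:k_0\cdot w=0\}$ of $\mathbb T^r$. Any function with spectrum in $\Gamma+\mathbb Zk_0$ is thin.

**Lemma 2.** *If $U$ is not thin, the only model in $\mathcal M$ that mimics $\theta$ is $\theta$.*

*Proof.* Mimicking means $(P'-P)U=D-D'$. Thus $P'-P$ vanishes at the distinct points $ik\cdot\omega$ with $k\in\operatorname{spec}U\setminus\Gamma$. Its entries belong to the Hardy space $H^2$ of $\operatorname{Re}s>-\sigma$. By the Blaschke condition, the imaginary zeros $i\lambda$ of a nonzero function in this space satisfy $\sum(1+\lambda^2)^{-1}<\infty$. Since $|k\cdot\omega|\le|k||\omega|$, we get $P'=P$, and then $D'=D$. ∎

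**Lemma 3.** *Suppose that $D\ne0$, that $\operatorname{spec}U\subset\Gamma+\mathbb Zk_0$, and that $\varphi$ is strictly increasing on an open interval meeting the range of $V$. Then the OSSR problem is not robustly solvable at $\theta$.*

*Proof.* Put $T_0=2\pi/|k_0\cdot\omega|$, $Z=\{e^{-iT_0k\cdot\omega}:k\in\Gamma\}$ and $Q(s)=\prod_{z\in Z}(e^{-sT_0}-z)$. The function $Q$ has a simple zero at $ik\cdot\omega$ for each $k\in\Gamma+\mathbb Zk_0$. For $k_*$ in this set, define
$$\Delta(s)=\frac{Q(s)}{s^2+(k_*\cdot\omega)^2}\quad(k_*\ne0),\qquad \Delta(s)=\frac{Q(s)}s\quad(k_*=0).\tag{6}$$
This is the transform of a real causal kernel $g$, a finite sum of delayed sinusoids or steps. The poles cancel, so $g$ has compact support. On the frequencies $\Gamma+\mathbb Zk_0$, the function $\Delta$ is nonzero exactly at $\pm k_*$.

If $Y=0$, then (2) gives $U=0$ and $D=0$. Hence $Y\neq0$, and $\langle Y,D\rangle=\|Y\|_2^2+\langle V,U\rangle>0$. Choose $k_*\in\Gamma$ and $\xi\in\mathbb R^p$ with $\xi^\top\hat Y(k_*)\ne0$, and set
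$$h'=h+\epsilon\xi g,\qquad D'=D-(P'-P)U .$$
Then $\theta'\in\mathcal M$ mimics $\theta$, and $\theta'\to\theta$ as $\epsilon\to0$.

If $U'=U$, then $Y'=Y$, and $V'-V$ is a nonzero trigonometric polynomial. It is nonzero at some point where $V$ lies in the interval of strict increase. There $\varphi(V')\ne\varphi(V)$, a contradiction. So $U'\ne U$, and Theorem 1 applies. ∎

The following rigidity property connects these two lemmas. Functions on $\mathbb T^r$ are viewed as periodic functions on $\mathbb R^r$, and a *slab* is the open region between two parallel hyperplanes.

**Lemma 4.** *Let $r\ge2$, let $a\not\equiv0$ be real, continuous and thin, and put $\Omega=\mathbb R^r\setminus\operatorname{supp}a$.*

*(i) Every connected component of $\Omega$ is convex.*

*(ii) If $\Omega$ contains a slab, its normal is parallel to a primitive $k_0\in\mathbb Z^r$, and $\operatorname{supp}a$ is invariant under $H_{k_0}$.*

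The proof is in Appendices B and C. The lemma is related to the Fabry–Pólya gap theorems [18] and to Kiselman's convexity theorem for constant-coefficient equations [19]. It requires no smoothness of $a$ or of its support.

**Lemma 5.** *Let $r\ge2$ and let $U$ be thin. Suppose that $\varphi$ equals an affine function $\alpha$ on $[c,c']$, with $c<c'$, and differs from $\alpha$ at all nearby points outside this interval. Then each segment joining a point with $V<c$ to a point with $V>c'$ crosses a slab in which $c\le V\le c'$. On its two faces, $V$ equals $c$ and $c'$ respectively.*

*Proof.* Since $\operatorname{spec}V\subset\operatorname{spec}U\cup\Gamma$, the function $a=U-\alpha(V)$ is thin. Let $B_-$ and $B_+$ be the closures of $\{V<c\}$ and $\{V>c'\}$. On a component of $\Omega$, the values of $V$ form an interval of zeros of $\varphi-\alpha$, which lies in $[c,c']$ or misses it. So the components of $\mathbb R^r\setminus(B_-\cup B_+)$ are components of $\Omega$, and are convex.

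The segment has an open subsegment lying in one such component, with one endpoint in each of $B_\pm$. The boundary of that component lies in the union of the disjoint closed sets $B_\pm$ and meets both. An open convex set with disconnected boundary is a slab. One face lies in $B_-$ and the other in $B_+$, and continuity gives the values of $V$ there. ∎

### C. Solvability under actuator limits

Let $\varphi=\operatorname{sat}$. The multiplier of the input constraint is
$$\mu=V-U=-(I+P^*P)U-P^*D.\tag{7}$$
Its support, the *active set*, is $\mathcal A=\mathcal A_+\cup\mathcal A_-$, where $\mathcal A_\pm$ is the closure of $\{\pm V>1\}$. The *saturation pattern* is $\{t\in\mathbb R:\omega t\in\mathcal A\}$. Let $\mathcal M_2$ be the open set of models for which both $\mathcal A_+$ and $\mathcal A_-$ are nonempty.

**Lemma 6.** *The saturation pattern is periodic if and only if $\mathcal A$ is invariant under some $H=H_{k_0}$. In that case:*

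*(i) $\operatorname{spec}U\subset\Gamma+\mathbb Zk_0$.*

*(ii) The $H$-averages $\bar U,\bar V,\bar Y$ solve (2) for $(h,\bar D)$, with the same sets $\mathcal A_\pm$.*

*Proof.* Invariance gives the period $2\pi/|k_0\cdot\omega|$. Conversely, let $T$ be a period. The points $\omega t$ lying in $\mathcal A$ are dense in it, so $\mathcal A+T\omega=\mathcal A$. The annihilator $\{k:Tk\cdot\omega\in2\pi\mathbb Z\}$ has rank at most one. Hence the closure of $\mathbb ZT\omega$ contains some $H_{k_0}$.

Since $H$ is connected, each of $\mathcal A_\pm$ is invariant. Let $W$ be the Fourier projection of $U$ onto a coset of $\mathbb Zk_0$ that misses $\Gamma$. This projection averages over $H$ against a nontrivial character. So $W$ vanishes on $\mathcal A$, and by (7), $(I+P^*P)W$ vanishes off $\mathcal A$. Therefore $\|W\|_2^2+\|PW\|_2^2=0$, which proves (i).

On each coset of $H$, one of $V\ge1$, $V\le-1$ or $|V|\le1$ holds throughout. Thus averaging commutes with $\operatorname{sat}$ and causes no cancellation in $\mu$. This proves (ii). ∎

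**Theorem 2.** *Consider the plant (1) with the cost $F=\frac12(|y|^2+u^2)$.*

*(a) The OSSR problem is not robustly solvable at $\theta$ if $\mathcal A=\emptyset$, or if $D(\omega t)$ is periodic and $|V|<1$ somewhere.*

*(b) It is robustly solvable at $\theta\in\mathcal M_2$ if and only if the saturation pattern is not periodic. On any admissible set of such models, one regulator solves Problem 1.*

*(c) If $\Gamma$ contains two linearly independent vectors, these models form an open dense subset of $\mathcal M_2$. Otherwise there are none.*

*Proof. Step 1: part (a).* Suppose $D\ne0$ and $\|V\|_\infty<1$. Then (2) is linear, so $\operatorname{spec}U\subset\Gamma$ and Lemma 3 applies. Every model with $\mathcal A=\emptyset$ is a limit of such models, and failure of robust solvability is a closed property. If $D(\omega t)$ is periodic and nonzero, then $D$ is invariant under some $H_{k_0}$. By uniqueness so is $U$, and Lemma 3 applies again.

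*Step 2: a dichotomy.* For $\theta\in\mathcal M_2$ we claim that
$$U\text{ is thin}\iff\text{the saturation pattern is periodic}.\tag{8}$$
Lemma 6(i) gives the implication from right to left. Both sides hold when $r=1$. If $r\ge2$ and $U$ is thin, then so is $\mu$. Lemma 5, applied to $[-1,1]$, gives a slab on which $\mu=0$. Lemma 4(ii) then shows that $\mathcal A$ is invariant under some $H_{k_0}$.

*Step 3: openness and part (b).* Let $X_{k_0}$ be the set of models in $\mathcal M_2$ whose active set is $H_{k_0}$-invariant. Such a model has $V\ge1$ on one coset of $H_{k_0}$ and $V\le-1$ on another. These cosets are at distance at most $\pi/|k_0|$. By Lemma 1 and uniform continuity, a small neighborhood of any model meets only finitely many $X_{k_0}$.

Each $X_{k_0}$ is closed in $\mathcal M_2$. Indeed, a limit model has $\operatorname{spec}U\subset\Gamma+\mathbb Zk_0$, so by (8) it belongs to some $X_{k_1}$. It has $V\ge1$ on a coset of $H_{k_0}$ and $V\le-1$ on a coset of $H_{k_1}$. These cosets are disjoint, which forces $k_1=\pm k_0$.

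The models with aperiodic pattern therefore form an open set. By (8) and Lemma 2, any admissible set of them is certifiable, and Theorem 1 provides the regulator. At a model with periodic pattern, Lemmas 6 and 3 exclude robust solvability.

*Step 4: density.* If $\Gamma$ lies on a line, all patterns are periodic. Otherwise it suffices to show that each $X_{k_0}$ has empty interior.

Suppose $\theta$ is an interior point, and take $\gamma\in\Gamma\setminus\mathbb Zk_0$. After a small perturbation, $\widehat{P^*D}(\gamma)\ne0$. The projection of $U$ onto $\gamma+\mathbb Zk_0$ is then nonzero. Otherwise (7) would give a nonzero trigonometric polynomial vanishing off $\mathcal A$. This projection vanishes on $\mathcal A$, which has interior, so its spectrum is infinite.

Take $k\notin\Gamma$ in that spectrum. Using (6) with $k_*=k$, perturb $h$ to $h'$ so that $|P(ik\cdot\omega)|$ changes, while $P$ is unchanged on $(\Gamma+\mathbb Zk_0)\setminus\{\pm k\}$. Make the perturbation so small that $(h',D)\in X_{k_0}$ and $\hat U'(k)\ne0$. The averaged equations are unchanged, so the two models have the same sets $\mathcal A_\pm$ by Lemma 6(ii).

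The function $(P'^*P'-P^*P)U'$ is a nonzero real sinusoid with frequencies $\pm k$. Divide it and $U'-U$ by its amplitude, and call the results $b_k$ and $W_k$. By (7),
$$W_k=0\ \text{ on }\mathcal A,\qquad (I+P^*P)W_k=-b_k\ \text{ off }\mathcal A.\tag{9}$$
Pairing with $W_k$ gives $\|W_k\|_2\le\|b_k\|_2$. As $|k|\to\infty$, we have $b_k\to0$ weakly. Any weak limit of $W_k$ solves (9) with zero right side, and so vanishes. Thus $W_k\to0$ weakly.

The spectrum of $W_k$ lies in $\Gamma+\mathbb Zk_0$. The samples of $P$ on this set are square summable, since on each coset they are, up to a constant, the Fourier coefficients of a periodization of $h(t)e^{-i\lambda t}$. It follows that $\|P^*PW_k\|_\infty\to0$.

On the other hand, (9) and continuity give $P^*PW_k=-b_k$ on $\partial\mathcal A$. This boundary contains a coset of $H_{k_0}$, and $|b_k|$ attains the value $1$ on it because $k\notin\mathbb Zk_0$. This contradiction proves (c). ∎

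For independent tones, the criterion can often be checked without solving (2).

**Corollary 1.** *In the setting of Theorem 2, let $D(w)=\sum_{j=1}^r\operatorname{Re}(d_je^{iw_j})$ and*
$$a_j=\frac{|P(i\omega_j)^*d_j|}{1+|P(i\omega_j)|^2}.$$
*If $\sum a_j\le1$, the problem is not robustly solvable. If $\max a_j\le1<\sum a_j$, it is. For each $R>0$, one regulator solves Problem 1 for all such models with $\|\theta\|\le R$, $\max a_j\le1$ and $\sum a_j\ge1+1/R$.*

*Proof.* The unconstrained optimum has tone amplitudes $a_j$ and maximum $\sum a_j$. So $\mathcal A=\emptyset$ exactly when $\sum a_j\le1$. Otherwise both limits are active, because $V(w+(\pi,\dots,\pi))=-V(w)$. Any $H_{k_0}$-average of $D$ contains at most one tone, so its active set is empty if $\max a_j\le1$. Lemma 6(ii) then excludes a periodic pattern. The last set of models is admissible, and Theorem 2 applies. ∎

**Remark 3.** The obstruction for periodic patterns requires unmodeled dynamics. For $\theta\in\mathcal M_2$, the function $U$ is nonconstant but constant on an open set, so its spectrum is infinite. A nonzero rational function has finitely many zeros. Hence Problem 1 is solvable on every admissible subset of $\mathcal M_2$ consisting of rational plants.

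### D. Solvability for generic input costs

For a generic input cost, the criterion involves only the disturbance as seen from the input.

**Theorem 3.** *Fix $\omega,\Gamma,\sigma$ and $p$. There is a dense $G_\delta$ set $\Phi_0\subset\Phi$ such that, for every $\varphi\in\Phi_0$ and every $\theta\in\mathcal M$, the OSSR problem is robustly solvable at $\theta$ if and only if $t\mapsto(P^*D)(\omega t)$ is not periodic. On any admissible set of such models, one regulator solves Problem 1.*

*Proof.* The signal is aperiodic exactly when $\operatorname{spec}P^*D$ contains two linearly independent vectors, which is an open condition. For an integer $R\ge1$, let $\Theta_R$ be the weakly compact set of models with $\|\theta\|\le R$ and $|\widehat{P^*D}(k)|\ge1/R$ at two such vectors. Let $\Phi_R$ be the set of $\varphi$ for which the sum (5) for $U$ exceeds $R$ at every $\theta\in\Theta_R$. By Lemma 1 this sum is lower semicontinuous, so $\Phi_R$ is open.

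To prove density, we may assume $r\ge2$. Approximate any $\varphi$ by piecewise affine maps $\varphi_n\in\Phi$ whose corners are exactly the points of $\mathbb Z/n$. If $\varphi_n\notin\Phi_R$, then $U$ is thin for some $\theta\in\Theta_R$. By Lemma 5, any segment whose endpoint values of $V$ differ by more than $3/n$ crosses a slab, on whose faces $V$ takes two distinct constant values.

All these slabs are parallel, since otherwise a face of one would meet both faces of another. Let $\nu$ be their normal, chosen arbitrarily if there are none. Then
$$|U(w+x)-U(w)|\le|V(w+x)-V(w)|\le3/n\qquad(x\perp\nu).$$
For $k\notin\mathbb R\nu$, choose $x\perp\nu$ with $k\cdot x=\pi$. This gives $|\hat U(k)|,|\hat V(k)|\le3/(2n)$. Since $P^*D=-V-P^*PU$, we obtain $|\widehat{P^*D}(k)|\le C_R/n$ for all $k\notin\mathbb R\nu$. For large $n$ this contradicts $\theta\in\Theta_R$. Hence $\Phi_R$ is dense.

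The strictly increasing maps also form a dense $G_\delta$ subset of $\Phi$. Let $\Phi_0$ be its intersection with all the $\Phi_R$, and take $\varphi\in\Phi_0$.

An aperiodic model belongs to $\Theta_R$ for all large $R$, so its $U$ is not thin. Lemma 2 and Theorem 1 give the positive statements. In the periodic case, $P^*D$ is invariant under some $H_{k_0}$, and so is $U$ by uniqueness. Lemma 3 applies if $D\ne0$, and $D=0$ is a limit of nonzero constant disturbances. ∎

## IV. Example

Take $\sigma<1$, the quadratic cost, and
$$\dot x=-x+u,\qquad y=x+b(\cos t+\cos\sqrt2\,t),\qquad|u|\le1 .$$
In Corollary 1 we have $a_1=\sqrt2\,b/3$ and $a_2=\sqrt3\,b/4$. Put $b_*=12/(4\sqrt2+3\sqrt3)\approx1.106$.

For $0\le b\le b_*$, the limits are inactive. No regulator solves Problem 1 on any neighborhood of this model, however small.

For $b_*<b\le3/\sqrt2$, neither tone activates the limits alone, but together they do. One regulator then reaches the exact optimum of every nearby plant, of finite or infinite order.

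If $\sqrt2$ is replaced by $7/5$, the disturbance is periodic and $V$ has a zero by half-period symmetry. By Theorem 2(a), robust solvability then fails for every $b$.

## V. Conclusion

For the fading-memory families considered here, uniform OSSR is possible exactly when optimal trajectories certify themselves. For stable single-input linear plants with known frequencies, a quadratic cost and both actuator limits active, this happens robustly if and only if the saturation is aperiodic. A generic input cost needs only an aperiodic adjoint-filtered disturbance.

The regulator establishes existence. It uses unbounded memory and constants obtained by compactness, and it may converge very slowly. Convergence rates remain open, as do the corresponding criteria for one active limit, several inputs, and the nonlinear plants of [8].

## VI. Appendix

### A. Proof of Lemma 1

Extend $h$ by zero, and let $\kappa(t)=\int h(s)^\top h(s+t)\,ds$. Then $|\kappa(t)|\le\|\theta\|^2e^{-\sigma|t|}$, and convolution with $\kappa$ is nonnegative on $L^2(\mathbb R)$. Along the orbit through $w$, equation (2) reads
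$$v+\kappa*\varphi(v)+(P^*D)(w+\omega\,\cdot)=0.\tag{10}$$
The associated fixed-point map on $C(\mathbb R)$ is continuous, with bounded equicontinuous range. The Schauder–Tychonoff theorem gives a bounded solution $v$.

Let $\bar v$ be any bounded continuous function, and let $\varrho$ be its residual in (10). Put $\tilde u=\varphi(v)-\varphi(\bar v)$. Then
$$v-\bar v=-\kappa*\tilde u-\varrho,\qquad \tilde u^2\le\tilde u\,(v-\bar v).$$
Choose $b\in(0,\sigma)$ with $\int|\kappa(t)|(e^{b|t|}-1)\,dt\le1/2$. Multiply the inequality by $e^{-2b|t|}$ and integrate. With $g=e^{-b|t|}\tilde u$, nonnegativity of the convolution and Young's inequality give
$$\|g\|_2^2\le\tfrac12\|g\|_2^2+\|g\|_2\,\|e^{-b|t|}\varrho\|_2 .$$
Consequently
$$|v(0)-\bar v(0)|\le|\varrho(0)|+C\|e^{-b|t|}\varrho\|_2,\tag{11}$$
with $b$ and $C$ uniform for bounded $\theta$. Applied at every time, this proves uniqueness. Set $V(w)=v(0)$. By uniqueness, $V(w+\omega t)=v(t)$, so (2) holds.

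Now let $w_n\to w$, $\varphi_n\to\varphi$, and $\theta_n\to\theta$ weakly. If functions $z_n$ converge boundedly and pointwise to $z$, then $\int h_nz_n\to\int hz$, because $e^{-\sigma s}z_n$ converges strongly in $L^2(0,\infty)$. Using this fact twice shows that the residual of $v$ in the $n$th equation tends to zero boundedly and pointwise. By (11), $V_n(w_n)\to V(w)$. This proves continuity of $V$ and its uniform convergence, and the same follows for $U$ and $Y$.

Finally, $v(t)=V(\omega t)$ is a subgradient of $f$ at $u_\theta(t)$. With $\tilde u=u-u_\theta$, strong convexity gives
$$F(y,u)-F(y_\theta,u_\theta)\ge y_\theta^\top(h*\tilde u)+v\tilde u+\tfrac12\tilde u^2 .$$
Since $V=-P^*Y$, the integrals of the first two terms over $[0,T]$ cancel up to $O(\int s|h(s)|\,ds)$. This proves (3). ∎

### B. A maximum principle for supports

We use two classical tools.

The first is Ehrenpreis's family of cutoffs [20, §1.4]. Let $K_0$ be a compact subset of a bounded open set $O$. There is $C_0$ such that, for each $n\ge1$, some $\chi\in C_c^\infty(O)$ satisfies $0\le\chi\le1$, equals $1$ near $K_0$, and has $|\partial^\alpha\chi|\le(C_0n)^{|\alpha|}$ for $|\alpha|\le n$.

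Take $n=\lfloor c_0N\rfloor$, with $c_0>0$ small and depending only on $K_0$ and $O$. Let $g$ be entire and bounded by $B$ on all unit polydiscs centered in $O$. Cauchy's estimates and $n$ integrations by parts give
$$\Big|\int\chi\, g\,e^{ik\cdot w}dw\Big|\le|O|\,B\,e^{-n}(N/|k|)^n\qquad(k\ne0).\tag{12}$$

The second is Mahler's inequality [21]. For a polynomial $q$, let $\|q\|$ be the sum of the moduli of its coefficients. If $q\ne0$ has degree $d$ in $s$ variables, the mean of $\log|q|$ over $|\zeta_1|=\dots=|\zeta_s|=1$ is at least $\log\|q\|-sd\log2$.

**Lemma 7.** *Let $a$ be real and continuous on $\mathbb T^r$, and let $\Pi$ be the orthogonal projection onto a nonzero subspace $E\subset\mathbb R^r$. Suppose that there are $c>0$ and, for all large $N$, polynomials $q_N$ on $E$ of degree $d_N=o(N)$, with $\|q_N\|=1$ in fixed orthonormal coordinates, such that*
$$|q_N(\Pi k/N)\,\hat a(k)|\le e^{-cN}\qquad(|k|\le N).\tag{13}$$
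*Let $w_0\in\operatorname{supp}a$, let $\ell\in E$, and let $K\subset E$ be compact with $0\in K$. Then some point $x$ of the boundary $\partial K$, taken in $E$, satisfies $w_0+x\in\operatorname{supp}a$ and $\ell\cdot x\ge0$.*

*Proof.* The conclusion is a closed condition on $w_0$. We may therefore assume $a(w_0)\ne0$, and translate so that $w_0=0$. Suppose the conclusion fails.

*Localization.* Write $w=x+x'$ with $x\in E$ and $x'\perp E$. By compactness there is $\delta>0$ such that $\ell\cdot x\le-\delta$ whenever $w\in\operatorname{supp}a$, $|x'|\le\delta$, and $x$ is within $\delta$ of $\partial K$. Put $\psi(w)=\ell\cdot x-M|x'|^2$. Choose $M>0$ so large that $|\ell|^2\le M\delta$, and that $\psi\le-\delta$ when $x\in K$ and $|x'|\ge\delta$. Let
$$O=\operatorname{int}K\times\{|x'|<2\delta\},\qquad K_0=\{x\in K:d(x,\partial K)\ge\delta\}\times\{|x'|\le\delta\}.$$
Then $K_0\subset O$ is a compact neighborhood of $0$, and
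$$\psi\le-\delta\quad\text{on }\operatorname{supp}a\cap(O\setminus K_0).\tag{14}$$

Fix $R$ with $R^2/(4M)>\delta+\max_{K_0}\psi$. Let $\tau=\eta N$, where the constant $\eta>0$ is chosen below. For $z\in E+iE$, define
$$g_z(w)=e^{\tau(\psi(w)+iz\cdot x)},\qquad G(z)=\int_{K_0}a\,g_z\,dw .$$
Restrict $z$ for now to $|\operatorname{Re}z|\le R+1$ and $|\operatorname{Im}z|\le\epsilon$, where $\epsilon>0$ satisfies $\epsilon\max_K|x|\le\delta/4$. For these $z$, (12) holds with $B=e^{C\tau}$, where $C$ is independent of $\eta$ and $N$.

*The spectral estimate.* Let $L=q_N(i\nabla_x/N)$. Expanding $a$ in its Fourier series gives
$$\int a\,L(\chi g_z)\,dw=\sum_k\hat a(k)\,q_N(\Pi k/N)\int\chi\, g_z\,e^{ik\cdot w}dw .$$
By (13), the terms with $|k|\le N$ contribute $O(N^rBe^{-cN})$. For the others, $|q_N(\Pi k/N)|\le(|k|/N)^{d_N}$, so by (12) they contribute $O(N^rBe^{-n})$. Choose $\eta$ so small that the total is at most $e^{-\delta\tau}$ for large $N$.

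On $K_0$ we have $L(\chi g_z)=q_N(\eta(i\ell-z))\,g_z$. Everywhere, the derivative bounds on $\chi$ give $|L(\chi g_z)|\le e^{O(d_N)}|g_z|$. With (14), this yields
$$|q_N(\eta(i\ell-z))\,G(z)|\le e^{-3\delta\tau/4+o(N)}.\tag{15}$$

*Division.* Let $z_0\in E$ with $|z_0|\le R$, and fix a small $\epsilon_1>0$. The polynomial $\tilde q(\zeta)=q_N(\eta(i\ell-z_0-\epsilon_1\zeta))$ satisfies $\|\tilde q\|\ge e^{-O(d_N)}$, since $q_N$ is recovered from it by a bounded affine substitution. Average the logarithm of (15) over $z=z_0+\epsilon_1\zeta$ with all $|\zeta_j|=1$. Mahler's inequality and the submean property of $\log|G|$ give, for large $N$,
$$|G(z_0)|\le e^{-\delta\tau/2}\qquad(z_0\in E,\ |z_0|\le R).\tag{16}$$

*Inversion.* The Fourier transform of a Gaussian gives
$$\int_{K_0}a(w)\,e^{-\tau M|w|^2}dw=\Big(\frac\tau{4\pi M}\Big)^{\dim E/2}\int_EG(z)\,e^{-\tau(z-i\ell)\cdot(z-i\ell)/(4M)}dz .$$
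The last exponential has modulus at most $e^{\delta\tau/4-\tau|z|^2/(4M)}$. Use (16) for $|z|\le R$, and the bound $|G(z)|\le Ce^{\tau\max_{K_0}\psi}$ for $|z|>R$. By the choice of $R$, the right side is exponentially small in $\tau$. The left side is asymptotic to $a(0)(\pi/(\tau M))^{r/2}$, with $a(0)\ne0$. This is a contradiction. ∎

### C. Proof of Lemma 4

*(i)* Let $E$ be any two-dimensional subspace. Polynomials of degree at most $d$ on $E$ form a space of dimension $(d+1)(d+2)/2$. Since $a$ is thin, a nonzero polynomial of degree $o(N)$ vanishes at $\Pi k/N$ for all $k\in\operatorname{spec}a$ with $|k|\le N$. So Lemma 7 applies to $E$.

Suppose two sides $AB$ and $BC$ of a triangle lie in $\Omega$. Prolong them slightly within $\Omega$ to $A'B$ and $BC'$. If a point $w_0$ of $AC$ belonged to the support, we could apply Lemma 7 to the triangle $A'BC'$, with $\ell$ the inward normal of $A'C'$. This would produce a point of the support on $A'B$ or $BC'$, which is impossible. Hence $AC\subset\Omega$.

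Any two points of a component are joined by a polygonal path in it. Removing the vertices one at a time proves convexity.

*(ii)* A hyperplane whose normal is not parallel to an integer vector has dense image in $\mathbb T^r$. Since $a\not\equiv0$, the normal of the slab is parallel to a primitive $k_0$. A unimodular change of coordinates preserves thinness and makes $k_0=(1,0,\dots,0)$. For $l\in\mathbb Z^{r-1}$, let $a_l(w_1)$ be the Fourier coefficient of $a$ in the remaining variables. All the $a_l$ vanish on one open interval $I$.

Choose positive integers $d=o(N)$ such that $a$ has at most $d^2$ frequencies in $[-2N,2N]^r$. Call $l$, with $|l|\le N$, *heavy* if $a_l$ has more than $d$ frequencies in $[-2N,2N]$. There are at most $d$ heavy indices.

Take an index $l$ with $|l|\le N$ that is not heavy, and an integer $j_0$ with $|j_0|\le N$. Let
$$\mathcal L(j)=\prod_s\frac{j-j_s}{j_0-j_s},$$
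where $j_s$ runs over the frequencies of $a_l$ in $[-2N,2N]\setminus\{j_0\}$. The $s$th smallest denominator has modulus at least $s/2$. Hence, for $|j|>2N$,
$$|\mathcal L(j)|\le(4e|j|/d)^d=e^{o(N)}\big(|j|/(2N)\big)^d .$$

Let $\chi$ be a cutoff as in Appendix B, supported in $I$ and equal to $1$ on a fixed subinterval. Since $a_l=0$ on $I$,
$$0=\int a_l\;\mathcal L(i\partial_t)\big(\chi e^{-ij_0t}\big)\,dt=\sum_j\hat a(j,l)\,\mathcal L(j)\int\chi\, e^{i(j-j_0)t}dt .$$
The only term with $|j|\le2N$ that can be nonzero is $\hat a(j_0,l)\int\chi$. For $|j|>2N$ we have $|j-j_0|\ge|j|/2$, so (12) bounds the sum of the remaining terms by $e^{-c_0N+o(N)}$. Thus $|\hat a(j_0,l)|\le e^{-c_0N/2}$ for large $N$, uniformly in these $j_0$ and $l$.

Fix a coordinate direction $e_m$ with $m\ge2$. Let $q_N(\xi)$ be the product of the factors $\xi-l_m/N$ over the heavy indices, normalized so that $\|q_N\|=1$. It vanishes at the heavy indices and is bounded by $1$ on $[-1,1]$. So (13) holds for $E=\mathbb Re_m$.

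Apply Lemma 7 with $K=[-s,s]e_m$ and $\ell=\pm e_m$, for each $s>0$. It shows that the support is invariant under all translations along $e_m$. These translations, for $m=2,\dots,r$, generate $H_{k_0}$. ∎
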